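# How Much May Local Factors Overlap? A Sharp Threshold for the ℓ₁-Rotation Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ℓ₁-rotation criterion has local minima at sparse loading vectors, but it can have many others. We ask how much the active sets of the factors may overlap before its *global* minimum stops being a true loading vector. When cross-loadings have random signs, the answer is one third, for any number of factors $r\ge 4$. Below this threshold, successive global minimizers recover the local loading vectors, provided any remaining factors are sufficiently less sparse. Global factors are allowed, and the active sets may be arranged arbitrarily. Recovery is exact when the loading space is known, and proceeds at the rate of the initial estimate otherwise. At an overlap of one third, no estimator is consistent.

JEL codes: C38, C51, C55

KEYWORDS: factor rotation, local factors, identification, Khinchin inequality

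## 1 Introduction

A large panel reveals the space spanned by the loading vectors of a factor model, but no particular basis of it. Freyaldenhoven (2025) proposes to choose a basis by searching this space for vectors of fixed length and small ℓ₁-norm. He shows that the loading vector of a local factor, one that leaves many variables unaffected, is close to a local minimum of this criterion. Because other local minima may exist, his estimator lists all of them and chooses among them by counting small loadings. His identifying conditions are inequalities that must hold over a continuum of linear combinations of the loading vectors.

A researcher is more likely to know something simpler, such as roughly what share of the firms exposed to one shock are also exposed to another. We ask whether pairwise information of this kind can guarantee that the ℓ₁-criterion by itself selects a true loading vector. One might expect the admissible overlap to shrink as factors are added, since many small overlaps leave each variable exposed to many factors. When cross-loadings have random signs, it stops shrinking at four factors.

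Define the overlap of factor $k$ as the largest share of another loading vector's ℓ₁-norm that falls on the variables affected by $k$. Our first result is a lower bound on the ℓ₁-norm of every linear combination of loading vectors when the local factors have overlap at most $1/3$ (Theorem 1). The bound places no restriction on the supports or magnitudes of the remaining factors beyond this.

Our second result turns the bound into an estimator (Theorem 2). We minimize the ℓ₁-norm globally, one column at a time. If overlaps are below $1/3$ and the remaining factors are sufficiently less sparse, the local loading vectors come out first. Their error is at most a constant times the error in the estimated loading space. There is no tuning parameter, non-zero loadings may be arbitrarily small, and $r$ may grow at any rate $o(\sqrt n)$.

Our third result is that no estimator is consistent at overlap $1/3$ once $r\geq4$ (Theorem 3). Measured by worst-case overlap, the ℓ₁-criterion therefore does as well as any method can, including direct minimization of the ℓ₀-norm.

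Earlier guarantees rest on different kinds of structure. One line of work uses variables that load on a single factor. Jennrich (2006) and Liu et al. (2023) show that concave criteria recover perfect simple structure. Cui et al. (2026) obtain oracle inference when such variables are sufficiently numerous and non-zero loadings are separated from zero. We need no such variables. A second line analyzes Varimax (Kaiser 1958) when the columns of the loading matrix are independent and leptokurtic (Rohe and Zeng 2023, Bing et al. 2023). We allow arbitrary dependence among supports and magnitudes. Mesters and Zwiernik (2024) also replace independence by sign symmetry, and obtain identification from higher moments under a genericity condition.

The closest mathematical work concerns dictionary learning. Gribonval and Schnass (2010), Geng et al. (2011) and Wang et al. (2020) study local minima of ℓ₁-criteria. Hu and Huang (2023) prove global identification under a geometric scattering condition, which they verify for independent Bernoulli–Gaussian entries. When all factors are local, our Theorem 1 gives the population form of their ball-containment requirement from pairwise overlaps alone. Havrilla and Tkocz (2021) prove the corresponding inequality for i.i.d. symmetric variables that vanish with probability at least $1/2$. Their proof factors a characteristic function and so needs independence. We are not aware of an earlier sharp overlap threshold for arbitrary supports.

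Section 2 fixes notation and Section 3 gives an example. Sections 4 and 5 treat the expected and the sample criterion. Section 6 shows that the threshold cannot be improved.

## 2 Preliminaries

We observe
$$X_t=\Lambda F_t+e_t,\qquad t=1,\dots,T,$$
where $\Lambda$ is $n\times r$ with $r\ge2$, rows $\lambda_{i\bullet}$ and columns $\lambda_{\bullet k}$. The number of factors is known, and the factors may be correlated. The active set of factor $k$ is $\mathcal A_k=\{i:\lambda_{ik}\ne0\}$.

We write $\|\cdot\|$ for the Euclidean norm and $\iota_k$ for the $k$th unit vector. The vector $w_{\mathcal J}$ equals $w$ on $\mathcal J$ and zero elsewhere. For $b\in\mathbb R^n$, let $|b|_1=n^{-1}\sum_i|b_i|$ and $|b|_2=n^{-1/2}\|b\|$, so that $|b|_1\le|b|_2$. Let $\bar\lambda_{\bullet k}=\lambda_{\bullet k}/|\lambda_{\bullet k}|_2$. A random vector is *sign-symmetric* if changing the sign of any one coordinate leaves its law unchanged.

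**Assumption 1.** *The rows of $\Lambda$ are independent. For an independent fair sign $\sigma$, each $\sigma\lambda_{i\bullet}$ is sign-symmetric. For each $k$,*
$$\frac1n\sum_i\mathbb E\lambda_{ik}^2=1,\qquad \frac1n\sum_i\mathbb E\lambda_{ik}^4\le M.$$

For example, fix the magnitudes $|\lambda_{ik}|$, and hence the active sets. In each row, give one non-zero loading any fixed sign, and give the others independent fair signs. This covers positive main loadings with randomly signed cross-loadings. It also covers a market factor with positive loadings together with randomly signed local factors. The assumption makes the loading vectors asymptotically orthogonal. Proposition 2 below shows that some restriction on signs is unavoidable.

Let $\xi=\sigma\lambda_{I\bullet}'$, where $I$ is an independent uniform draw from $\{1,\dots,n\}$. Then $\xi$ is sign-symmetric. Put
$$a_k=\mathbb E|\xi_k|\le1,\qquad N(w)=\mathbb E|\xi'w|=\mathbb E|\Lambda w|_1 .$$

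**Definition 1.** *The overlap of factor $k$ is*
$$\theta_k=\max_{l\neq k}\frac{\mathbb E\big[|\xi_l|\,\mathbf 1\{\xi_k\ne0\}\big]}{\mathbb E|\xi_l|}.$$

With fixed magnitudes, the ratio is $\sum_{i\in\mathcal A_k}|\lambda_{il}|\big/\sum_i|\lambda_{il}|$. A global factor has overlap one.

**Assumption 2.** *There are a non-empty set $\mathcal L\subseteq\{1,\dots,r\}$ with complement $\mathcal G$, and constants $\delta\in(0,1/3]$ and $a_0>0$, such that:*

*(a) $\theta_k\le 1/3-\delta$ for all $k\in\mathcal L$.*

*(b) $a_k\ge a_0$ for all $k\in\mathcal L$.*

*(c) $a_l\ge\sqrt2\,(1+\delta)\,a_k$ for all $k\in\mathcal L$ and $l\in\mathcal G$.*

We call the factors in $\mathcal L$ local. Part (c) says that the other factors are less sparse, and it is vacuous when all factors are local.

**Remark 1.** Suppose the active sets are fixed, and the non-zero loadings in column $k$ are $\sqrt{n/|\mathcal A_k|}$ times independent draws from one symmetric distribution, such as the standard normal. Then
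$$\theta_k=\max_{l\ne k}\frac{|\mathcal A_k\cap\mathcal A_l|}{|\mathcal A_l|},$$
and $a_k$ is proportional to $|\mathcal A_k|^{1/2}$. If every factor in $\mathcal G$ is global, (a) implies (c), because $a_l/a_k\ge(1/3-\delta)^{-1/2}\ge\sqrt2(1+\delta)$. The conditions can then be checked by counting.

## 3 Intuition

### 3.1 A Stylized Example

Take four factors and 24 variables, with loadings $\pm\iota_k\pm\iota_l$ for $k<l$. For each $k$, add $q$ variables with loading $\iota_k$. Each factor affects $12+q$ variables and any two factors share four, so the overlap is $4/(12+q)$. Consider the orthogonal matrix
$$U=\frac12\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix}.\tag{1}$$
Any two rows of $U$ agree in exactly two positions. Their sum and their difference therefore each have two zeros and two entries equal to $\pm1$. Hence $U$ permutes the 24 vectors $\pm\iota_k\pm\iota_l$. This is a classical symmetry of the root system $D_4$.

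When $q=0$, the overlap is $1/3$ and $\Lambda U$ is $\Lambda$ with its rows reordered. No criterion that treats the variables symmetrically can prefer one to the other. Yet each column of $\Lambda U$ mixes all four factors equally.

When $q>0$, the ratio of the ℓ₁-norm to the ℓ₂-norm is $\sqrt{12+q}$ for a true column and $(12+2q)/\sqrt{12+q}$ for a mixed one. The true column now has the smaller value. The mixed column nevertheless remains a strict local minimum for every $q$. Indeed,
$$\|\Lambda w\|_1=4\sum_{k<l}\max(|w_k|,|w_l|)+q\sum_k|w_k|$$
grows linearly along any direction orthogonal to $w=(1,1,1,1)'/2$, while $\|w\|$ grows only quadratically. Small overlap thus does not remove spurious local minima. We will show that it keeps them from being global.

### 3.2 Connection to Quartic Criteria

Varimax, applied to an orthonormal basis without row normalization, maximizes fourth moments. For two exchangeable, sign-symmetric columns and $\|w\|=1$,
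$$\mathbb E(\xi'w)^4=\mathbb E\xi_1^4+\big(6\,\mathbb E\xi_1^2\xi_2^2-2\,\mathbb E\xi_1^4\big)w_1^2w_2^2 .$$
If all non-zero loadings have the same magnitude, the axes are the only maximizers exactly when the overlap is below $1/3$.

With unequal magnitudes this fails. Let $\xi$ be proportional to $(\pm1,0)$, $(0,\pm1)$ and $(\pm3,\pm3)$ with probabilities $40/81$, $40/81$ and $1/81$. The overlap is $3/43$. The fourth moment is proportional to $121+244w_1^2w_2^2$, so population Varimax misses by 45 degrees. The guarantee below for the ℓ₁-criterion does not require equal magnitudes.

## 4 Minimizing the Expected ℓ₁-norm

Until Corollary 1, $\xi$ may be any sign-symmetric vector with $0<a_k<\infty$. Given $w$, write
$$z_k=|w_k\xi_k|,\qquad u_k=\mathbb Ez_k=a_k|w_k|.$$
Conditionally on the magnitudes $|\xi|=(|\xi_1|,\dots,|\xi_r|)$, the variable $\xi'w$ has the law of $\sum_k\sigma_kz_k$ with independent fair signs $\sigma_k$. Therefore
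$$\mathbb E\big[\,|\xi'w|\;\big|\;|\xi|\,\big]\ \ge\ \max\Big\{\max_kz_k,\ \|z\|/\sqrt2\Big\}.\tag{2}$$
The first bound is Jensen's inequality. The second is the sharp Khinchin inequality of Szarek (1976), which states that $\mathbb E|\sum_k\sigma_kc_k|\ge\|c\|/\sqrt2$ for every real vector $c$.

### 4.1 At Most Four Factors

We begin by crediting each variable to the first factor on a list that affects it.

**Lemma 1.** *Let $\mathcal K=\{k_1,\dots,k_p\}$ consist of distinct indices with $\theta_{k_j}\le\theta$. Then*
$$\mathbb E\big[|\xi'w|\,\mathbf 1\{\xi_{\mathcal K}=0\}\big]\ge\frac{(1-p\theta)_+}{\sqrt2}\,\|u_{\mathcal K^c}\|\tag{3}$$
*and*
$$N(w)\ge\sum_{j=1}^p\big(1-(j-1)\theta\big)u_{k_j}+\frac{(1-p\theta)_+}{\sqrt2}\,\|u_{\mathcal K^c}\|.\tag{4}$$

*Proof.* For $l\notin\mathcal K$, a union bound and Definition 1 give $\mathbb E[z_l\mathbf 1\{\xi_{\mathcal K}=0\}]\ge(1-p\theta)_+u_l$. The second bound in (2) and convexity of the Euclidean norm then give (3).

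Let $E_j$ be the event that $\xi_{k_j}$ is the first non-zero entry among $\xi_{k_1},\dots,\xi_{k_p}$. By the first bound in (2) and a union bound,
$$\mathbb E\big[|\xi'w|\mathbf 1_{E_j}\big]\ge\mathbb E\big[z_{k_j}\mathbf 1_{E_j}\big]\ge\big(1-(j-1)\theta\big)u_{k_j}.$$
The events $E_1,\dots,E_p$ and $\{\xi_{\mathcal K}=0\}$ partition the sample space, so (4) follows. □

**Proposition 1.** *Let $\theta$ equal $2-\sqrt2$, $1-1/\sqrt3$ or $1/3$ when $r$ equals $2$, $3$ or $4$, respectively. If $\theta_k\le\theta$ for all $k$, then $N(w)\ge\|u\|$ for all $w$.*

*Proof.* Order the factors so that $u_1\ge\dots\ge u_r$. By (4), $N(w)\ge\sum_j(1-(j-1)\theta)u_j$. At the vector with $p$ ones followed by zeros, this linear form equals $p-\theta p(p-1)/2$. In each of the three cases this is at least $\sqrt p$ for every $p\le r$. Since $u$ is a non-negative combination of such vectors, the triangle inequality completes the proof. □

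At $\theta=1/3$, this argument gives no credit to any factor beyond the third. It cannot handle weights spread over many factors.

### 4.2 Any Number of Factors

**Theorem 1.** *Let $\mathcal L$ be non-empty with complement $\mathcal G$. Suppose $\theta_k\le1/3-\delta$ for all $k\in\mathcal L$, where $\delta\in[0,1/3]$. Define*
$$D(w)^2=\sum_{k\in\mathcal L}a_k^2w_k^2+\frac12\sum_{l\in\mathcal G}a_l^2w_l^2 .$$
*Then, for every $w\neq0$,*
$$N(w)\ \ge\ D(w)\left[1+\frac\delta2\cdot\frac{\|u_{\mathcal L}\|^2}{D(w)^2}\left(1-\frac{\max_{k\in\mathcal L}u_k^2}{D(w)^2}\right)\right].\tag{5}$$

In particular, if all overlaps are at most one third, then
$$\Big(\mathbb E\Big|\sum_kw_k\xi_k\Big|\Big)^2\ \ge\ \sum_k\big(\mathbb E|w_k\xi_k|\big)^2 .$$

*Proof.* By homogeneity, assume $D(w)=1$. Put $\theta=1/3-\delta$ and $g=\|u_{\mathcal G}\|^2/2$, so that $\|u_{\mathcal L}\|^2=1-g$. Let $x$ and $y$ be the largest and second largest of the $u_k$ with $k\in\mathcal L$. Set $y=0$ if $|\mathcal L|=1$. Define
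$$\begin{aligned}
B_0&=1+\tfrac16\sum_{k\in\mathcal L}u_k^2(1-4u_k^2),\\
B_1&=x+\tfrac{\sqrt2}{3}\sqrt{1-x^2+g},\\
B_2&=x+\tfrac23y+\tfrac1{3\sqrt2}\sqrt{1-x^2-y^2+g}.
\end{aligned}$$
We show that
$$N(w)\ge B_j+\tfrac\delta2(1-g)(1-x^2)\qquad\text{for }j=0,1,2,\tag{6}$$
and then that $\max_jB_j\ge1$. Together these give (5).

*Step 1: the bounds $B_1$ and $B_2$.* Apply (4) with $p=1$ to the index attaining $x$. Since $\|u\|^2=1+g$,
$$N(w)\ge B_1+\frac{\delta}{\sqrt2}\sqrt{1-x^2+g}.$$
If $|\mathcal L|\geq2$, apply (4) with $p=2$ to the indices attaining $x$ and $y$:
$$N(w)\ge B_2+\delta y+\sqrt2\,\delta\sqrt{1-x^2-y^2+g}\ \ge\ B_2+\delta\sqrt{1-x^2}.$$
If $|\mathcal L|=1$, then $B_2\le B_1$. This proves (6) for $j=1,2$.

*Step 2: the bound $B_0$.* Let $v_k=u_k$ for $k\in\mathcal L$ and $v_l=u_l/\sqrt6$ for $l\in\mathcal G$, so that $\|v_{\mathcal G}\|^2=g/3$. Let
$$\tau=\sum_jv_j^2\,\mathbf 1\{\xi_j\ne0\}.$$
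When $\tau>0$, the Cauchy–Schwarz inequality gives $\|z\|/\sqrt2\ge(2\tau)^{-1/2}\sum_jv_jz_j$. Apply the tangent inequality $t^{-1/2}\ge(3-t)/2$ with $t=2\tau$ for the terms in $\mathcal L$, and with $t=3\tau$ for the terms in $\mathcal G$. We obtain
$$\frac{\|z\|}{\sqrt2}\ \ge\ \sum_{k\in\mathcal L}u_kz_k\Big(\frac32-\tau\Big)+\frac34\sum_{l\in\mathcal G}u_lz_l\,(1-\tau).\tag{7}$$
This also holds when $\tau=0$, because then every $u_jz_j$ vanishes.

The right side of (7) is affine in $\tau$, so its expectation involves only pairwise overlaps. We bound the indicators of local factors using Definition 1, and those of the other factors by one. For $k\in\mathcal L$ and $l\in\mathcal G$,
$$\begin{aligned}
\mathbb E[z_k\tau]&\le u_k\Big[u_k^2+\theta(1-g-u_k^2)+\tfrac g3\Big]=u_k\Big[\tfrac13+\tfrac23u_k^2-\delta(1-g-u_k^2)\Big],\\
\mathbb E[z_l\tau]&\le u_l\Big[\theta(1-g)+\tfrac g3\Big]=u_l\Big[\tfrac13-\delta(1-g)\Big].
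\end{aligned}$$
Taking expectations in (7) and using (2),
$$\begin{aligned}
N(w)&\ge\sum_{k\in\mathcal L}u_k^2\Big[1+\tfrac16(1-4u_k^2)+\delta(1-g-u_k^2)\Big]+g\Big[1+\tfrac32\delta(1-g)\Big]\\
&\ge B_0+\delta(1-g)(1-g-x^2)+\delta g(1-g)\\
&=B_0+\delta(1-g)(1-x^2).
\end{aligned}$$

*Step 3: one of the bounds is at least one.* If $x\le1/2$, then $B_0\ge1$. Suppose therefore that $x>1/2$, $B_1<1$ and $B_2<1$. Put $s=1-x<1/2$.

The inequality $B_1<1$ gives $g<(11s^2-4s)/2$. Since $g\ge0$, it follows that
$$s>\tfrac4{11},\qquad 1-x^2-g>4s-\tfrac{13}2s^2.\tag{8}$$

Next we claim that $y<s$. Otherwise $y=s+t$ with $t\ge0$, and $B_2<1$ gives
$$\sqrt{(1-x^2-y^2)/2}<3s-2y=s-2t.$$
In particular $t<s/2$. But then
$$\tfrac12(1-x^2-y^2)-(s-2t)^2=s(1-2s)+t\big(3s-\tfrac92t\big)>0,$$
a contradiction.

Thus every local coordinate of $u$ other than the largest is below $s$. Their squares sum to $1-x^2-g$. Using (8) and $1-4x^2=-(1-2s)(3-2s)$,
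$$\begin{aligned}
6(B_0-1)&\ge x^2(1-4x^2)+(1-x^2-g)(1-4s^2)\\
&\ge(1-2s)\Big[\big(4s-\tfrac{13}2s^2\big)(1+2s)-(1-s)^2(3-2s)\Big]\\
&=(1-2s)\Big[-3+12s-\tfrac{11}2s^2-11s^3\Big].
\end{aligned}$$
The last bracket is concave for $s>0$. It equals $13/121$ at $s=4/11$ and $1/4$ at $s=1/2$, so it is positive in between. Hence $B_0>1$. □

**Corollary 1.** *Under Assumptions 1 and 2, the global minimizers of $N(w)$ over $\|w\|=1$ are exactly the vectors $\pm\iota_k$ for which $k\in\mathcal L$ has the smallest $a_k$.*

*Proof.* Let $\alpha=\min_{k\in\mathcal L}a_k$. Then $N(w)\ge D(w)\ge\alpha$. By Assumption 2(c), the second inequality is strict unless $w$ is supported on local factors with $a_k=\alpha$. For such $w$, (5) makes the first inequality strict unless $w$ has a single non-zero entry. Finally, $N(\pm\iota_k)=a_k$. □

## 5 Minimizing the Sample ℓ₁-norm

Corollary 1 delivers the sparsest column. To obtain the others, we must keep later columns away from earlier ones. Requiring a nonsingular rotation is not enough, since all columns can then approach the same minimizer. We instead measure the length of a candidate by its distance from the columns already found. Sequential projection of this kind is familiar from Spielman et al. (2012), and from deflation methods such as that of Bing et al. (2023).

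**Algorithm 1.** *Let $V^0\subseteq\mathbb R^n$ be an $r$-dimensional estimate of the loading space. For $j=1,\dots,r$:*

1. *Let $d_j(b)$ be the $|\cdot|_2$-distance from $b$ to the span of $\tilde\lambda_{\bullet1},\dots,\tilde\lambda_{\bullet j-1}$, with $d_1(b)=|b|_2$.*
2. *Let $\tilde\lambda_{\bullet j}$ be any global minimizer of $|b|_1/d_j(b)$ over $b\in V^0$ with $d_j(b)>0$, scaled so that $|\tilde\lambda_{\bullet j}|_2=1$.*

The first round is problem (12) of Freyaldenhoven (2025). Each round amounts to maximizing the convex function $d_j$ over the polytope $\{b\in V^0:|b|_1\le1\}$, so a solution exists at a vertex. A vertex is determined up to sign by $r-1$ zero coordinates. For fixed $r$, the algorithm can therefore be run exactly by comparing at most $\binom n{r-1}$ candidates.

Let $P$ and $P^0$ be the orthogonal projections onto the column space of $\Lambda$ and onto $V^0$. We measure the error of the initial estimate by $\varepsilon=\|P-P^0\|_{\rm op}$.

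**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $m=|\mathcal L|$. There are constants $c,C,K>0$, depending only on $\delta$ and $a_0$, such that the following holds with probability at least $1-KMr^2/n$. For every $V^0$ with $\varepsilon\le c/\sqrt r$ and every output of Algorithm 1, there is an ordering $k_1,\dots,k_m$ of $\mathcal L$ with*
$$\min_\pm\big|\pm\tilde\lambda_{\bullet j}-\bar\lambda_{\bullet k_j}\big|_2\le C\varepsilon,\qquad j=1,\dots,m.\tag{9}$$

The event in the theorem depends only on $\Lambda$, so the error in $V^0$ may depend on the loadings in any way. The algorithm does not need to know $m$. When $\varepsilon=0$, recovery is exact.

We first collect the probabilistic facts that the proof uses.

**Lemma 2.** *Suppose Assumptions 1 and 2 hold, and let $0<\eta\le a_0/10$. With probability at least $1-34Mr^2/(n\eta^2)$:*

*(i) $\|\Lambda'\Lambda/n-I\|_{\rm op}\le\eta$.*

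*(ii) $\big||\Lambda w|_1-N(w)\big|\le\eta\|w\|$ for all $w$.*

*(iii) $|\lambda_{\bullet k}+\Lambda h|_1\ge|\lambda_{\bullet k}|_1+\frac{a_0}4\|h\|$ for all $k\in\mathcal L$ and all $h$ with $h_k=0$.*

*Proof.* Assumption 1 gives $\mathbb E\Lambda'\Lambda/n=I$ and $\mathbb E\|\Lambda'\Lambda/n-I\|_F^2\le Mr^2/n$.

For (ii) and (iii) we use symmetrization and the contraction principle (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12). For independent random vectors $Y_i$ and independent fair signs $\sigma_i$, these give
$$\mathbb E\sup_{\|w\|\le1}\Big(\frac1n\sum_i\big(|Y_i'w|-\mathbb E|Y_i'w|\big)\Big)^2\le16\,\mathbb E\Big\|\frac1n\sum_i\sigma_iY_i\Big\|^2.\tag{10}$$
The right side is at most $16r/n$ when $Y_i=\lambda_{i\bullet}'$, and also when $Y_i=\mathbf 1\{\lambda_{ik}=0\}\lambda_{i\bullet}'$.

For (iii), convexity of the absolute value gives
$$|\lambda_{\bullet k}+\Lambda h|_1-|\lambda_{\bullet k}|_1\ge\frac1n\sum_i\operatorname{sgn}(\lambda_{ik})\lambda_{i\bullet}h+\frac1n\sum_i\mathbf 1\{\lambda_{ik}=0\}|\lambda_{i\bullet}h|,$$
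where $\operatorname{sgn}(0)=0$. The first term is a linear form in $(h_l)_{l\ne k}$. By sign symmetry, its coefficient vector is an average of independent centered vectors, with expected squared norm at most $r/n$. By (3), the second term has mean at least $\sqrt2a_0\|h\|/3$. Its deviation from the mean is controlled by (10).

Apply Markov's inequality at level $\eta^2$ to each of these squared deviations. The total failure probability is at most $(Mr^2+16r+17r^2)/(n\eta^2)$, and $M\ge1$. Outside this event, (i) and (ii) hold. So does (iii), because $\sqrt2a_0/3-2\eta\ge a_0/4$. □

*Proof of Theorem 2.* We work on the event of Lemma 2. Constants implied by $O(\cdot)$ depend only on $\delta$ and $a_0$. In particular, they do not depend on $\eta$, $c$, $C$, $j$ or $r$. We will choose $\eta$ small in terms of these constants, then $C\ge1$ large, and finally $c=\eta/(2C)$ and $K=34/\eta^2$. Note that $\varepsilon\le\eta$.

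We argue by induction on $j\le m$. Suppose that, after changing signs, (9) holds for the first $j-1$ outputs, with distinct indices forming a set $\mathcal J\subset\mathcal L$. Write $d=d_j$ and $b=\tilde\lambda_{\bullet j}$. Both $d$ and $|\cdot|_1$ are 1-Lipschitz with respect to $|\cdot|_2$.

*Step 1: the denominator.* Form $\hat\Lambda$ from $\Lambda$ by replacing column $k_p$ with $|\lambda_{\bullet k_p}|_2\,\tilde\lambda_{\bullet p}$ for each $p<j$. Then
$$n^{-1/2}\|\hat\Lambda-\Lambda\|_{\rm op}\le2C\varepsilon\sqrt r\le\eta.$$
By (i), the singular values of $\hat\Lambda/\sqrt n$ lie in $[1-2\eta,1+2\eta]$. Moreover, $d(\hat\Lambda w)$ is the minimum of $|\hat\Lambda v|_2$ over all $v$ that agree with $w$ outside $\mathcal J$. Hence
$$\big|\,d(\Lambda w)-\|w_{\mathcal J^c}\|\,\big|\le3\eta\|w\|\qquad\text{for all }w.\tag{11}$$
Since $d(\Lambda w)^2$ is a quadratic form in $w$, there is a symmetric matrix $S$ with
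$$d(\Lambda w)^2=\|w_{\mathcal J^c}\|^2+w'Sw,\qquad\|S\|_{\rm op}\le9\eta.\tag{12}$$
The induction hypothesis enters the rest of the proof only through (11) and (12).

*Step 2: the minimizer is near a new local column.* For any $k\in\mathcal L\setminus\mathcal J$, the vector $P^0\lambda_{\bullet k}$ is within $2\varepsilon$ of $\lambda_{\bullet k}$. Also $d(\lambda_{\bullet k})=1+O(\eta)$ by (11), so $P^0\lambda_{\bullet k}$ is feasible. Optimality of $b$ gives
$$\frac{|b|_1}{d(b)}\le\frac{|\lambda_{\bullet k}|_1}{d(\lambda_{\bullet k})}+O(\varepsilon)\qquad\text{for all }k\in\mathcal L\setminus\mathcal J.\tag{13}$$

Write $Pb=\Lambda w$. Then $|b-\Lambda w|_2\le\varepsilon$ and $\|w\|=1+O(\eta)$. Let $\alpha=\min_{k\in\mathcal L\setminus\mathcal J}a_k$. By (ii), (11) and (13),
$$N(w)\le\alpha\|w_{\mathcal J^c}\|+O(\eta).$$
On the other hand, Assumption 2 gives
$$D(w)^2\ge\alpha^2\|w_{\mathcal J^c}\|^2+a_0^2\|w_{\mathcal J}\|^2+2\delta a_0^2\|w_{\mathcal G}\|^2 .$$
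Since $D\le N$ by Theorem 1, we conclude that
$$\|w_{\mathcal J}\|^2+\|w_{\mathcal G}\|^2=O(\eta),\qquad N(w)-D(w)=O(\eta).$$

We have $a_0\|w\|\le D(w)\le\|w\|$, so $\|u_{\mathcal L}\|^2/D(w)^2=1-O(\eta)$. Let $k$ maximize $u_k$ over $\mathcal L$. For small $\eta$, the second term in (5) now forces
$$a_0^2\sum_{l\neq k}w_l^2\le D(w)^2-u_k^2=O(\eta).$$
Thus $|w_k|=1+O(\eta)$. Because $\|w_{\mathcal J}\|^2=O(\eta)$, we have $k\notin\mathcal J$. After changing the sign of $b$ if necessary, we may write $w=w_k(\iota_k+h)$ with $w_k>0$, $h_k=0$ and $\|h\|=O(\sqrt\eta)$.

*Step 3: the error is of order $\varepsilon$.* By (12),
$$d(\lambda_{\bullet k}+\Lambda h)^2-d(\lambda_{\bullet k})^2=\|h_{\mathcal J^c}\|^2+2\iota_k'Sh+h'Sh=O(\sqrt\eta)\|h\|.$$
It follows that $d(b)/w_k\le d(\lambda_{\bullet k})+O(\sqrt\eta)\|h\|+O(\varepsilon)$. Using (iii) for the first inequality below and (13) for the second,
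$$|\lambda_{\bullet k}|_1+\frac{a_0}4\|h\|-O(\varepsilon)\ \le\ \frac{|b|_1}{w_k}\ \le\ |\lambda_{\bullet k}|_1+O(\sqrt\eta)\|h\|+O(\varepsilon).$$
For small $\eta$, this gives $\|h\|=O(\varepsilon)$. Since $|b|_2=1$,
$$|b-\bar\lambda_{\bullet k}|_2\le2\,|b-w_k\lambda_{\bullet k}|_2=O(\varepsilon).$$
Choose $C$ at least as large as this last implied constant, and set $k_j=k$. This completes the induction. □

We next state the resulting rates. The conditions on the initial estimate below are the usual ones for principal components when $T$ is at least of order $n$ (Bai and Ng 2002, Bai 2003).

**Corollary 2.** *Let $n\to\infty$ under Assumptions 1 and 2, with $r,\delta,a_0,M$ fixed. Let $V^0$ be spanned by $\Lambda^0$, where $\Lambda^{0\prime}\Lambda^0/n=I$ and $\|\Lambda^0-\Lambda H\|_F=O_p(1)$ for some matrix $H$. With the signs and ordering of Theorem 2, the following hold for $j\le m$.*

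*(a) $n^{-1}\|\tilde\lambda_{\bullet j}-\lambda_{\bullet k_j}\|^2=O_p(n^{-1})$.*

*(b) If $\lambda_{i\bullet}=O_p(1)$ and $\lambda^0_{i\bullet}-\lambda_{i\bullet}H=O_p(n^{-1/2})$, then $\tilde\lambda_{ij}=\lambda_{ik_j}+O_p(n^{-1/2})$.*

*(c) If $F_t=O_p(1)$, $\|e_t\|=O_p(\sqrt n)$ and $\Lambda'e_t=O_p(\sqrt n)$, then $\tilde\lambda_{\bullet j}'X_t/n=F_{k_jt}+O_p(n^{-1/2})$.*

*Proof.* With probability tending to one, both spaces have dimension $r$. Then
$$\varepsilon=\|(I-P)P^0\|_{\rm op}\le n^{-1/2}\|\Lambda^0-\Lambda H\|_F=O_p(n^{-1/2}).$$
Also $\Lambda'\Lambda/n=I+O_p(n^{-1/2})$. Part (a) now follows from (9).

For (b), write $\tilde\lambda_{\bullet j}=\Lambda^0R$ with $\|R\|=1$. By (a), $|\Lambda(HR-\iota_{k_j})|_2=O_p(n^{-1/2})$, so $HR-\iota_{k_j}=O_p(n^{-1/2})$. The claim follows from
$$\tilde\lambda_{ij}-\lambda_{ik_j}=(\lambda^0_{i\bullet}-\lambda_{i\bullet}H)R+\lambda_{i\bullet}(HR-\iota_{k_j}).$$

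For (c), part (a) and the Cauchy–Schwarz inequality give $\tilde\lambda_{\bullet j}'\Lambda/n=\iota_{k_j}'+O_p(n^{-1/2})$ and $\tilde\lambda_{\bullet j}'e_t/n=O_p(n^{-1/2})$. □

**Remark 2.** The rates corresponding to (a) and (b) in Freyaldenhoven (2025, Theorem 4) are $n^{-1/2}$ and $n^{-1/4}$. The two sets of assumptions are not nested, since his allow oblique and approximately sparse loading vectors. Part (c) confirms, in our setting, his suggestion that orthogonal loadings could identify the realizations of local factors when global factors are present.

## 6 Sharpness of the Threshold

The example of Section 3.1 shows that the failure at one third is not specific to the ℓ₁-norm. A Hadamard construction of this type appears in Awasthi and Vijayaraghavan (2018) as an obstruction to dictionary learning with arbitrary supports. Theorem 2 shows that, in terms of overlap, it is extremal.

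Say that an $n\times r$ matrix $\hat\Lambda$ *matches* $\Lambda$ if each $\bar\lambda_{\bullet k}$ is, up to sign, within $|\cdot|_2$-distance $0.4$ of some column of $\hat\Lambda$.

**Theorem 3.** *For every $r\ge4$, there is a data-generating process that satisfies Assumption 1 with $M=r$, has $\theta_k\le1/3$ and $a_k\ge r^{-1/2}$ for all $k$, and has the following property. For any sequence $T=T_n$ and any estimator $\hat\Lambda$ based on the data and the true loading space,*
$$\limsup_{n\to\infty}\ \mathbb P(\hat\Lambda\text{ matches }\Lambda)\le\tfrac12 .$$

*Proof.* Draw the rows independently as follows. With probability $4/r$, the row is uniform on the 24 vectors $\sqrt{r/2}\,(\pm\iota_k\pm\iota_l)$ with $k<l\le4$. For each $k>4$, with probability $1/r$ the row is $\pm\sqrt r\,\iota_k$ with a fair sign.

This law is sign-symmetric, with $\mathbb E\xi_k^2=1$ and $\mathbb E\xi_k^4\le r$. For $k\le4$, we have $\theta_k=1/3$ and $a_k=\sqrt{2/r}$. For $k>4$, we have $\theta_k=0$ and $a_k=r^{-1/2}$. Let the entries of all $F_t$ and $e_t$ be independent standard normal variables, independent of $\Lambda$.

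Let $W=\operatorname{diag}(U,I_{r-4})$, with $U$ as in (1). Replacing $\Lambda$ by $\Lambda W$ and every $F_t$ by $W'F_t$ preserves their joint law. It also leaves the data and the loading space unchanged. Therefore
$$\mathbb P(\hat\Lambda\text{ matches }\Lambda)=\mathbb P(\hat\Lambda\text{ matches }\Lambda W).$$

Consider the $r$ normalized columns of $\Lambda$ together with the first four of $\Lambda W$. Since $\Lambda'\Lambda/n\to I$ in probability, their pairwise cosines converge to $0$ or $\pm1/2$. With probability tending to one, all their pairwise distances, up to sign, therefore exceed $0.8$. On that event no column of $\hat\Lambda$ is within $0.4$ of two of these $r+4$ vectors, so $\hat\Lambda$ cannot match both matrices. The two equal probabilities thus sum to at most $1+o(1)$. □

**Remark 3.** The coefficient $1/2$ in Theorem 1 is also the best possible. Let two columns $l,l'\in\mathcal G$ have identical magnitudes and independent signs. Then $N\big((\iota_l+\iota_{l'})/\sqrt2\big)=a_l/\sqrt2$, which gives equality in $N\ge D$. If $a_l<\sqrt2\min_{k\in\mathcal L}a_k$, this mixture has a smaller criterion value than every local column. Corollary 1 would therefore fail if Assumption 2(c) allowed a ratio below $\sqrt2$.

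Finally, a threshold that does not depend on $r$ requires some condition on signs.

**Proposition 2.** *For every $r\ge2$, there are two deterministic loading matrices with the same column space and all overlaps equal to $1/r$, whose columns do not agree up to order and scale.*

*Proof.* Consider the matrix with $r+1$ columns and rows $\iota_k-\iota_l$ for $k<l\le r+1$. Each column has $r$ entries equal to $\pm1$, and any two columns share exactly one non-zero position. The only linear relation among the columns is that they sum to zero. Deleting column $r$ or column $r+1$ therefore gives two bases of the same space. The two deleted columns have cosine $-1/r$, so they are not proportional. □

## 7 Conclusion

With randomly signed cross-loadings, pairwise overlaps below one third are enough for the ℓ₁-rotation criterion to recover local factors, as long as the remaining factors are sufficiently less sparse. The local loading vectors are then its successive global minimizers, so no second criterion is needed to choose among local minima. At one third, four factors can be exchanged for four equally sparse mixtures without changing the data.

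Two questions remain open. The first is the sharp threshold when cross-loadings favor one sign without being deterministic. The second is whether the global minimizers can be computed in time polynomial in both $n$ and $r$ throughout the identified region.
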